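\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\En}{\mathbb E_n}
\newcommand{\Eb}{\bar{\mathbb E}}
\newcommand{\tr}{^{\mathrm T}}

\title{\bf A Short Proof of Support Recovery for Sparse-group\\
Convoluted Smoothed Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active-set methods for grouped covariates are useful only if they retain every
active group. Lv and Wang (2026) state such a sure screening theorem for
smoothed quantile regression. We show that it is false as printed, because
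bounded covariates can have highly spiked linear combinations. We then give a
short proof with boundedness replaced by the usual sub-Gaussian condition,
keeping the other conditions and improving the failure probability. One uniform
linear approximation of the gradient shows that each iteration halves the
omitted signal. The same approximation gives exact recovery by information
criteria at both stages of the procedure. That part needs a tail term for the
errors, which cannot be omitted, and a growth restriction on the true model,
which we have not shown to be necessary.
\end{abstract}

\section{Introduction}

When predictors come in groups, such as genes in pathways, one wants to find
both the active groups and the active variables inside them. For least squares,
the sparse-group Lasso (Simon et al., 2013) does this by convex penalization.
Another line of work fixes the model size and alternates between refitting and
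re-ranking. It includes hard thresholding pursuit (Foucart, 2011; Yuan et al.,
2014), support detection and root finding (Huang et al., 2018) and group
splicing (Zhang et al., 2023).

Quantile regression (Koenker and Bassett, 1978) has a nonsmooth loss. Convolving
the loss with a kernel makes it smooth and keeps it convex (Fernandes et al.,
2021; Tan et al., 2022; He et al., 2023). Lv and Wang (2026), henceforth LW,
use this convoluted smoothed quantile regression (CSQR) in a two-stage
active-set procedure. Their main result, Theorem~1, is sure screening of groups.
Their Theorems~2--4 build on it to choose the model size and to treat the second
stage. Related information criteria were studied by Lee et al.\ (2014) and by
Yang et al.\ (2026), who also prove screening for a different, subgradient-based
thresholding algorithm under a sub-Gaussian design.

LW describe their argument as resting on uniform concentration of the smoothed
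Hessian and on geometric contraction of the support update. The details are in
a supplement that we have not seen, so we cannot compare the proofs line by
line. We know of no other proof. Our contributions are as follows.

\begin{itemize}
\item \emph{A necessary correction.} Theorems~1 and~2 of LW cannot be proved as
printed. Example~1 satisfies their hypotheses, with Gaussian errors and
uncorrelated covariates, and the algorithm stops at a wrong group with
probability tending to one. What is missing is control of linear combinations of
the covariates, of the kind supplied by the restricted nonlinearity condition of
Belloni and Chernozhukov (2011).

\item \emph{A short proof of sure screening.} We compare every score, active or
not, with a block of a single vector that is close to the true parameter. The
Hessian enters only as a weight, so it is needed only up to constant factors. We
use no Taylor expansion of the empirical loss, matrix concentration,
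symmetrization or chaining. The scalar Bernstein inequality and a net suffice.
Sections~S1--S2 contain the whole proof for kernels of bounded variation, which
include all four kernels used by LW. Section~S5 covers the remaining kernels
that their conditions allow.

\item \emph{Model size and the second stage.} The same approximation shows that
the true model minimizes the criterion over all candidate sets. The second stage
is the case of groups of size one. Here we fall short of the range claimed by
LW, since we add the growth conditions (C8$'$) and (C9$'$).
\end{itemize}

The ingredients are not new. Comparing missed with wrongly selected indices is
the step used by Foucart (2011), and the omitted signal is the quantity tracked
by Huang et al.\ (2018). Analyzing thresholding through approximate linearity of
the gradient is the idea of the restricted approximate invertibility condition;
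see Chen and Maleki (2026). Uniform linear approximations of quantile scores
appear in Welsh (1989), He and Shao (2000) and He et al.\ (2023). We prove the
version that we need. Proofs of the theorems are in the Supplementary Material
below.

\section{Methodology}

\subsection{Model Set-up and Notation}

The observations $(x_i,y_i)$, $1\le i\le n$, are independent and satisfy
\[
y_i=z_i\tr\theta^*+\epsilon_i,\qquad z_i=(1,x_i\tr)\tr,\qquad
\PP(\epsilon_i\le0\mid x_i)=\tau\in(0,1).
\]
The $x_i\in\mathbb R^p$ may be random or fixed. LW work with $p$ larger than
$n$, and we assume only $\log n=O(\log p)$. The indices $1,\dots,p$ are
partitioned into groups $\cG_1,\dots,\cG_J$, whose smallest and largest sizes
are $p_{\min}$ and $p_{\max}$. The intercept forms the group $\cG_0=\{0\}$.

We write $v_T$ for the restriction of $v$ to a set $T$ of coordinates, and
$v_{[j]}$ and $v_{[\cS]}$ for its restrictions to group $j$ and to the groups in
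$\cS$. Norms are Euclidean or operator norms. For $\cS\subseteq\{1,\dots,J\}$,
put $T_\cS=\{0\}\cup\bigcup_{j\in\cS}\cG_j$ and $|\cS|^\diamond=|T_\cS|-1$. Let
$\cS^*$ and $\cA^*$ be the sets of active groups and active variables, of sizes
$s^*\ge1$ and $r^*$. Define
\[
d^*=|\cS^*|^\diamond,\quad
\vartheta_{\min}=\min_{j\in\cS^*}\|\theta^*_{[j]}\|,\quad
\beta_{\min}=\min_{k\in\cA^*}|\theta^*_k|,\quad
e(\cS)=\|\theta^*_{[\cS^*\setminus\cS]}\|.
\]
The \emph{omitted signal} $e(\cS)$ is either zero or at least $\vartheta_{\min}$.

\subsection{$\ell_{2,0}$-regularized CSQR for Group-wise Sparsity}

Let $\rho_\tau(r)=r(\tau-1\{r<0\})$, $K_h=h^{-1}K(\cdot/h)$ and
$\psi_h(r)=\int_{-\infty}^{-r/h}K(v)\,dv-\tau$. The two losses are
\[
\cL_n(\theta)=\frac1n\sum_i\rho_\tau(y_i-z_i\tr\theta),\qquad
\widetilde\cL_n(\theta)=\frac1n\sum_i(\rho_\tau*K_h)(y_i-z_i\tr\theta).
\]
A \emph{refit} $\theta^\cS$ is any minimizer of $\widetilde\cL_n$ among vectors
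supported on $T_\cS$.

\medskip\noindent\textbf{Algorithm 1} (LW). Given $s$ and $\cS^0$, repeat for
$k=0,1,\dots$:
\begin{enumerate}
\item Compute $\theta=\theta^{\cS^k}$, its residuals $r_i$, the gradient
$g=n^{-1}\sum_i\psi_h(r_i)z_i$, and the Hessian blocks
$H_j=n^{-1}\sum_iK_h(r_i)z_{i[j]}z_{i[j]}\tr$.
\item Let $\cS^{k+1}$ consist of the $s$ groups $j\ge1$ with the largest scores
$\Delta_j=\|H_j^{1/2}(\theta_{[j]}-H_j^{-1}g_{[j]})\|$.
\item If $\cS^{k+1}=\cS^k$, stop and return $\hat\cS(s)=\cS^k$.
\end{enumerate}
We break ties arbitrarily, so that exactly $s$ groups are kept. A run that does
not stop may be cut off at any $k\ge1$ with $2^k>\rho_G/\vartheta_{\min}$, where
$\rho_G$ is the constant in (C6) below. The selected size $\hat s$ minimizes
$\mathrm{GBIC}(\hat\cS(s))$ over $1\le s\le s_{\max}$, where
\[
\mathrm{GBIC}(\cS)=\log\cL_n(\theta^\cS)+|\cS|^\diamond\lambda_G,\qquad
\lambda_G=n^{-1}\log J\log\log n .
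\]
We put $\hat\cS=\hat\cS(\hat s)$.

\subsection{Theoretical results of Algorithm 1}

The conditions of LW are the following. The constants $\kappa,\rho_G>0$ are
sufficiently small and do not depend on $n$.
\begin{itemize}
\item[(C1)] The entries $x_{ik}$ are bounded by a constant.
\item[(C2)] $K$ is a bounded symmetric probability density with finite variance.
\item[(C3)] The conditional density $f_i$ of $\epsilon_i$ given $x_i$ satisfies
$f_i(0)\ge f_l>0$ and $f_i\le f_u$, and is $l_0$-Lipschitz on a fixed
neighborhood of zero.
\item[(C4)] For $T=T_\cS$ with $|\cS|\le2s_{\max}$, the eigenvalues of
$n^{-1}\sum_iz_{iT}z_{iT}\tr$ lie between two positive constants.
\item[(C5)] $\|n^{-1}\sum_if_i(0)z_{i[\cB]}z_{i[\cB']}\tr\|\le\kappa f_l$ for
disjoint $\cB,\cB'\subseteq\{0,\dots,J\}$ of size at most $2s_{\max}$.
\item[(C6)] $\vartheta_{\min}^2\gg s_{\max}p_{\max}(n^{-1}\log p+h^4)$, and the
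event $\cE_G=\{|\cS^0|\le s_{\max},\ e(\cS^0)\le\rho_G\}$ has probability
tending to one.
\item[(C7)] $h\to0$ and $s_{\max}^2p_{\max}\log p/(nh)\to0$.
\item[(C8)] $n^{-1}\log p+h^4=o(\lambda_G)$ and
$p_{\max}\lambda_G=o(\vartheta_{\min}^2)$.
\end{itemize}

Three points of interpretation need stating. First, (C5) includes the intercept,
as it does in LW's explanation of the condition, though not in their formula.
Second, $s_{\max}\ge s^*$ is any bound for which the conditions hold. LW's
default $\min\{J,\lfloor n/\log p\rfloor\}$ violates (C7) when $p\ge n$. Third,
for random designs we need (C4) and (C5) only with probability at least $1/2$.

We replace (C1) by (C1$'$) below. Condition (C8$'$) is an addition and is not
used in Theorem~\ref{t1}.
\begin{itemize}
\item[(C1$'$)] For a constant $M$ and every unit vector $u$ supported on at most
$s_{\max}$ groups, $n^{-1}\sum_i\EE\exp\{(x_i\tr u)^2/M^2\}\le2$.
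\item[(C8$'$)] $d^*\lambda_G\to0$ and $t_*^2(h+t_*)=o(p_{\min}\lambda_G)$, where
$t_*=(d^*\log p/n)^{1/2}$.
\end{itemize}
Condition (C1$'$) follows from (C1) when $s_{\max}p_{\max}$ is bounded. Unlike
(C1), it allows Gaussian covariates. If $p_{\max}=O(p_{\min})$ and
$(s^*+\log\log n)h=O(1)$, then (C8$'$) follows from (C7) and (C8). All
statements below are for large $n$.

\begin{theorem}\label{t1}
Assume (C1$'$) and (C2)--(C7). With probability at least
$1-Cp^{-1}-\PP(\cE_G^c)$, for every $s$ with $s^*\le s\le s_{\max}$,
\[
e(\cS^{k+1})\le\tfrac12e(\cS^k)\quad\text{for all }k,
\qquad\text{and}\qquad\hat\cS(s)\supseteq\cS^*.
\]
On the same event, the run with $s=s^*$ stops at $\cS^*$.
\end{theorem}

\begin{theorem}\label{t2}
Assume in addition (C8) and (C8$'$), and fix $B>0$. Then
$\PP(\hat s=s^*,\ \hat\cS=\cS^*)\ge1-\delta_G$, where
\[
\delta_G=Cp^{-1}+\PP(\cE_G^c)+\PP\Big(n^{-1}\sum_i|\epsilon_i|>B\Big).
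\]
\end{theorem}

\begin{remark}
The failure bound in Theorem~1 of LW is
$Cs_{\max}p_{\max}J^{-c_0s_{\max}}+Cp^{-c_1}+\PP(\cE_G^c)$. Its first term is not
needed here, and our proofs use (C7) only with $s_{\max}$ in place of
$s_{\max}^2$. For suitable $B$, the last term of $\delta_G$ is $O(p^{-1})$ for
uniformly sub-exponential errors, and $o(1)$ for errors drawn from a fixed
distribution with finite mean. Example~2 shows that it cannot be dropped.
\end{remark}

\subsection{$\ell_0$-regularized CSQR for Within-group Sparsity}

Algorithm~2 of LW is Algorithm~1 run on the variables in the groups of
$\hat\cS$, each treated as a group of its own. It starts from a set $\cA^0$ and
returns a set $\bar\cA(r)$ of size $r$. The size $\bar r$ is chosen as before,
with $\lambda_G$ replaced by $n^{-1}\log|\hat\cS|^\diamond\log\log n$ and
$s_{\max}$ by
$r_{\max}=\min\{|\hat\cS|^\diamond,\lfloor n/\log|\hat\cS|^\diamond\rfloor\}$.

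\subsection{Theoretical results of the second stage}

Put $\lambda_V=n^{-1}\log d^*\log\log n$. Conditions (C9) and (C10) are those of
LW, and (C9$'$) is an addition. LW impose (C10) on the selected groups, but only
the case $\hat\cS=\cS^*$ matters.
\begin{itemize}
\item[(C9)] $\beta_{\min}^2\gg r_{\max}(n^{-1}\log p+h^4)
+n^{-1}\log(s_{\max}p_{\max})\log\log n$ and $n^{-1}\log p+h^4=o(\lambda_V)$.
For a small constant $\rho_V$, the event
$\cE_V=\{|\cA^0|\le r_{\max},\ \|\theta^*_{\cA^*\setminus\cA^0}\|\le\rho_V\}$
satisfies $\delta_V:=\PP(\cE_V^c\mid\cS^*\subseteq\hat\cS)\to0$.
\item[(C10)] The bound in (C5) holds for disjoint sets of at most $2r_{\max}$
single coordinates in $T_{\cS^*}$.
\item[(C9$'$)] Condition (C8$'$) holds with $(r^*,1,\lambda_V)$ in place of
$(d^*,p_{\min},\lambda_G)$.
\end{itemize}

\begin{theorem}\label{t3}
Assume the conditions of Theorem~\ref{t2}, (C9) and (C10). For
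$r^*\le r\le d^*$,
\[
\PP\{\bar\cA(r)\supseteq\cA^*\}\ge1-\delta_G-\delta_V-Cp^{-1}.
\]
If (C9$'$) also holds, the same bound holds for
$\PP\{\bar r=r^*,\ \bar\cA(\bar r)=\cA^*\}$.
\end{theorem}

The two assertions correspond to Theorems~3 and~4 of LW.

\section{Counterexamples}

In both examples $\tau=1/2$, the true intercept is zero, $K$ is the standard
normal density $\phi$, $h=n^{-1/4}$ and $J=n$. The observations are identically
distributed, and $\epsilon$ is independent of $x$.

\medskip\noindent\textbf{Example 1.} \emph{Conditions (C1)--(C8) do not imply
sure screening.} Let $q$ be a power of two, fixed for now. Let
$u_1,\dots,u_q\in\{\pm1\}^q$ be the rows of a Hadamard matrix, and let $I$ be
uniform on $\{1,\dots,q\}$. Independently, let $(v,w)$ take each of the values
$\pm(1,1)$ with probability $1/3$ and each of $\pm(2,-1)$ with probability $1/6$.
Set $x_{[1]}=vu_I$ and $x_{[2]}=wu_I$. Every other group is a single independent
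random sign. Only the first group is active, with $\theta^*_{[1]}=10u_1/q$, so
\[
y=10v\,1\{I=1\}+\epsilon,\qquad\epsilon\sim N(0,1).
\]
Take $s=s^*=s_{\max}=1$ and $\cS^0=\{2\}$. The covariates are bounded by $2$ and
$e(\cS^0)=10/\sqrt q$. Since $\EE vw=0$, the matrix $\EE zz\tr$ is diagonal with
entries $1$ and $2$. By Hoeffding's inequality, (C4) holds with constants $1/2$
and $3$, and (C5) holds with any $\kappa>0$, with probability tending to one.

By convexity, the refit on $\{2\}$ converges in probability to the minimizer of
the strictly convex function $\EE|y-\alpha-w\,u_I\tr\beta|$. Symmetry gives
$\alpha=0$. As $|w|=1$, the number $u_l\tr\beta$ is the median of $wy$ given
$I=l$. It is zero for $l\ne1$. For $l=1$ it is the median of
$\frac23N(10,1)+\frac13N(-20,1)$, which lies in $(9,10)$. Hence, given $I=1$,
the event $v=w$ contributes at least $\frac23\phi(1)>0.16$ to the density at
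zero of the limiting residual.

For each of the finitely many values of $(v,w,I)$, the residuals are the errors
plus a common convergent shift. The kernel estimate of the error density is
uniformly consistent because $nh^2\to\infty$ (Parzen, 1962), and so is its
integral. Therefore, in probability,
\[
H_1\to q^{-1}\sum_lm_lu_lu_l\tr,\qquad g_{[1]}\to\mu u_1/q,
\]
where all $m_l>0$, $m_1>0.16$ and $|\mu|\le\frac12\EE|v|=\frac23$. The same
applies to $H_2$, and we obtain
\[
\lim\Delta_1^2=\frac{\mu^2}{qm_1}<\frac3q,\qquad
\lim\Delta_2^2\ge\frac{0.16\cdot9^2}{q}>\frac{12}q .
\]
The remaining covariates are independent of the residuals. Their gradients tend
to zero uniformly by Hoeffding's inequality, and their common Hessian has a
positive limit. Thus the algorithm stops at $\cS^1=\cS^0=\{2\}$ with probability
tending to one.

Now let $q=q_n\to\infty$ slowly enough. Then $e(\cS^0)\to0$, and (C1)--(C8) hold
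whatever the constants $\kappa$ and $\rho_G$ are. The failure bounds in
Theorems~1 and~2 of LW tend to zero, while the failure probabilities tend to one.
Conditioning on a typical design gives an example in which (C4) and (C5) hold
surely. The construction also works with $J=s_{\max}=q$, in which case
$s_{\max}$ has LW's default value.

\medskip\noindent\textbf{Example 2.} \emph{GBIC needs control of the error
tails.} Let every group be a single independent random sign. Take
$y=x_1+x_2+\epsilon$, $s_{\max}=2$ and $\cS^0=\cS^*$, and let $\epsilon$ have
density $(1+|t|)^{-4/3}/6$. Then (C1)--(C8), (C1$'$) and (C8$'$) hold. With
probability tending to one, $\max_i|\epsilon_i|\ge n^2$, so
$\cL_n(\theta^*)\ge n/2$. Every refit satisfies
\[
\cL_n(\theta^\cS)\le\widetilde\cL_n(\theta^\cS)\le\widetilde\cL_n(0)
\le\cL_n(\theta^*)+C.
\]
By Theorem~\ref{t1} and Lemma~\ref{l2} below, with probability tending to one,
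$\hat\cS(2)=\cS^*$ and $\cL_n(\theta^{\cS^*})\ge\cL_n(\theta^*)-C$. Then
$\mathrm{GBIC}(\hat\cS(1))-\mathrm{GBIC}(\hat\cS(2))\le C/n-\lambda_G<0$, so
$\hat s=1\ne s^*$.

\section{Concluding Remarks}

Sure screening for this algorithm follows from the fact that, on sparse vectors
near the truth, the gradient is close to a block-diagonal linear map. Bounded
entries do not guarantee this, and sub-Gaussian linear combinations do. We do
not claim that (C1$'$) is the weakest possible repair. It also remains open how
far (C8$'$) and (C9$'$) can be relaxed.

\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{S1\quad Linear approximation of the gradient}

Assume (C1$'$) and (C2)--(C7). Write $\En$ for the sample average and
$\Eb=\EE\En$. The positive constants $c,C$ may change from line to line and do
not depend on $n$, $\kappa$ or $\rho_G$. Call $T$ \emph{admissible} if
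$0\in T\subseteq T_\cS$ for some $\cS$ with $|\cS|\le3s_{\max}$. Put
\[
t_T=(|T|\log p/n)^{1/2},\qquad\nu_T=t_T+h^2,\qquad\nu=\max_T\nu_T .
\]
By (C7), $t_T^2=o(h)$ uniformly in $T$. In particular $|T|\le n$, $h\ge1/n$ and
$\nu\to0$. By (C6), $\nu=o(\vartheta_{\min})$. By (C1$'$) and the triangle
inequality for the sub-Gaussian norm, every unit $u$ supported on an admissible
set satisfies
\begin{equation}\label{mom}
\Eb\exp\{(z\tr u)^2/C\}\le2,\qquad\text{so}\qquad
\Eb|z\tr u|^{2k}\le2\,k!\,C^k .
\end{equation}
We use Bernstein's inequality (Boucheron et al., 2013, Theorem~2.10) in the
following form. If $X_1,\dots,X_n$ are independent and
$\Eb|X|^k\le k!\,C^k\sigma$ for all integers $k\ge2$, then for $x>0$,
\begin{equation}\label{bern}
\PP\big\{|\En X-\Eb X|>C'(\sqrt{\sigma x/n}+x/n)\big\}\le2e^{-x},
\end{equation}
where $C'$ depends only on $C$.

Let $\Sigma=\Eb f(0)zz\tr$, and let $D$ be its block-diagonal part with respect
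to $\cG_0,\dots,\cG_J$. For admissible $T$,
\begin{equation}\label{sig}
\|(\Sigma-D)_{TT}\|\le C\kappa,\qquad cI\preceq D\preceq CI,\qquad
cI\preceq\Sigma_{TT}\preceq CI .
\end{equation}
To see this, fix unit vectors $u,v$, each supported on an admissible set. The
average $\En f(0)(z\tr u)(z\tr v)$ has variance at most $C/n$. So it is within
$Cn^{-1/2}$ of $u\tr\Sigma v$ for some sample on which (C4) and (C5) hold. This
gives the bounds on $D$, and $\|\Sigma_{[\cB][\cB']}\|\le C\kappa$ for
$\cB,\cB'$ as in (C5). Splitting each set in two extends the latter bound to
sizes $4s_{\max}$. Now use the standard decoupling device of assigning each
group that meets $T$ to $\cB$ or $\cB'$ by a fair coin. On $T\times T$, the
matrix $\Sigma-D$ is four times the expectation of $\Sigma_{[\cB][\cB']}$ padded
with zeros. This proves the first bound, and the third follows for small
$\kappa$.

Let $\psi_0(r)=1\{r\le0\}-\tau$. For $b\in\{0,h\}$, define
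\[
g_b(\delta)=\En\psi_b(\epsilon-z\tr\delta)z,\qquad W=g_0(0),\qquad
H(\delta)=\En K_h(\epsilon-z\tr\delta)zz\tr .
\]
At the point $\theta^*+\delta$, the vector $g_h(\delta)$ is the gradient of
$\widetilde\cL_n$ and $g_0(\delta)$ is a subgradient of $\cL_n$. Since $\EE W=0$,
\eqref{bern} gives, for each fixed unit $u$ supported on an admissible set,
\begin{equation}\label{W}
\PP\big\{|u\tr W|>C(n^{-1}\log p)^{1/2}\big\}\le2p^{-2}.
\end{equation}

\begin{lemma}\label{l1}
There is a constant $a_0\in(0,1]$ such that, with probability at least $1-C/p$,
the following hold for all admissible $T$ and all $\delta$ supported on $T$ with
$\|\delta\|\le a_0$.
\begin{itemize}
\item[(a)] $\|W_T\|\le Ct_T$ and, for $b\in\{0,h\}$,
\[
\|\{g_b(\delta)-W-\Sigma\delta\}_T\|
\le C\big(t_T\sqrt{h+\|\delta\|}+h^2+\|\delta\|^2\big).
\]
\item[(b)] If $K$ has bounded variation, then
$cI\preceq H(\delta)_{TT}\preceq CI$.
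\end{itemize}
\end{lemma}

\begin{proof}
The bound on $W_T$ is \eqref{W} applied to the coordinate vectors. For
$\delta,u$ supported on $T$ with $\|\delta\|\le1=\|u\|$, put
\[
X=\{\varphi(\epsilon-z\tr\delta)-\varphi_0(\epsilon)\}(z\tr u)^l,\qquad
(\varphi,\varphi_0,l,\sigma)=
\begin{cases}
(\psi_b,\ \psi_0,\ 1,\ h+\|\delta\|)&\text{for (a)},\\
(K(\cdot/h),\ 0,\ 2,\ h)&\text{for (b)}.
\end{cases}
\]
Then $\En X$ equals $u\tr\{g_b(\delta)-W\}$ in case (a) and
$h\,u\tr H(\delta)u$ in case (b).

\emph{Means.} By (C3), $|f(v)-f(0)|\le C|v|$ for all real $v$. Let $F$ be the
conditional distribution function of $\epsilon$. By (C2), for all real $w$,
\begin{align*}
\EE\{\psi_b(\epsilon-w)\mid x\}&=\int F(w-bv)K(v)\,dv-\tau=f(0)w+O(w^2+h^2),\\
\EE\{K_h(\epsilon-w)\mid x\}&=\int f(w+hv)K(v)\,dv=f(0)+O(|w|+h).
\end{align*}
By \eqref{mom}, $\Eb X=u\tr\Sigma\delta+O(\|\delta\|^2+h^2)$ in case (a), and
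$\Eb X=h\{u\tr\Sigma u+O(\|\delta\|+h)\}$ in case (b).

\emph{One point.} The factor in braces in $X$ is bounded. Since $f\le f_u$, its
conditional mean absolute value is at most $C(h+|z\tr\delta|)$ in case (a) and
$Ch$ in case (b). So \eqref{mom} and the Cauchy--Schwarz inequality give
$\Eb|X|^k\le k!\,C^k\sigma$. For any constant $N$, \eqref{bern} and
$t_T^2\le\sigma$ give
\begin{equation}\label{one}
\PP\big\{|\En X-\Eb X|>C_Nt_T\sqrt\sigma\big\}\le2p^{-N|T|}.
\end{equation}

\emph{All points.} Take $n^{-4}$-nets of the unit ball and the unit sphere of
$\mathbb R^T$, each with at most $(3n^4)^{|T|}$ points. There are at most $p^m$
admissible sets of size $m$, and $\log n=O(\log p)$. So for large $N$, the sum
of the bounds \eqref{one} over all $T$ and all net points is at most $C/p$.

By (C1$'$), $\max_{i,k}|x_{ik}|\le\sqrt n$ except with probability
$2npe^{-n/M^2}\le1/p$, and then $\|z_{iT}\|\le n$. Let $\omega(r)$ be the total
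variation of $\varphi$ on $[r-n^{-3},r+n^{-3}]$. Moving each of $\delta,u$ by at
most $n^{-4}$ from a net point changes $\En X$ by at most
\[
\En\,\omega(\epsilon-z\tr\delta)|z\tr u|^l+Cn^{-2},
\]
evaluated at that net point. Since $\varphi$ has bounded variation,
$\omega\le C$ and $\int\omega\le Cn^{-3}$. The displayed average therefore has
mean at most $Cn^{-3}$. By \eqref{bern} with $\sigma=n^{-3}$ and the same union
bound, the display is at most $Ct_T^2\le Ct_T\sqrt h$ at all net points.

Our estimates of $\En X$ thus hold for all $(\delta,u)$. Taking the supremum
over $u$ gives (a). In case (b) they read
$u\tr H(\delta)u=u\tr\Sigma u+O(\|\delta\|)+o(1)$, and \eqref{sig} finishes the
proof for small $a_0$.
\end{proof}

\subsection*{S2\quad Proof of Theorem \ref{t1}}

Work on the event of Lemma~\ref{l1}. Let $a\le a_0$ be a small constant. By
part (a) and \eqref{sig}, for $\delta$ supported on an admissible $T$ with
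$\|\delta\|\le a$,
\begin{equation}\label{key}
\|\{g_b(\delta)-D\delta\}_T\|\le\eta\|\delta\|+C\nu_T,\qquad\eta=C(\kappa+a).
\end{equation}
The constants $c,C$ in this section do not depend on $a$, so we may take $\eta$
as small as we need. We then take $\rho_G\le a/3$.

\begin{lemma}\label{l2}
Let $|\cS|\le s_{\max}$, $e(\cS)\le a/3$ and $T=T_{\cS\cup\cS^*}$. For every
refit, the error $\delta^\cS=\theta^\cS-\theta^*$ satisfies
$\|\delta^\cS\|\le2e(\cS)+C\nu_T\le a$.
\end{lemma}

\begin{proof}
The feasible errors are $\delta=\delta^0+w$. Here $\delta^0$ equals $-\theta^*$
on the groups in $\cS^*\setminus\cS$ and zero elsewhere, and $w$ is supported on
$T_\cS$. Note that $w\tr D\delta^0=0$. On the sphere $\|w\|=e(\cS)+C_1\nu_T$ we
have $\|\delta\|\le\min(a,2\|w\|)$, so \eqref{key} gives
\[
w\tr g_h(\delta)\ge\|w\|\{(c-2\eta)\|w\|-C\nu_T\}>0
\]
for a large constant $C_1$. By convexity, all minimizers lie inside the sphere.
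\end{proof}

Let $\cS$ be as in Lemma~\ref{l2}, and let $\cS'$ be the next active set. Put
$g=g_h(\delta^\cS)$ and
\[
\gamma=\theta^\cS-D^{-1}g,\qquad\text{so that}\qquad
\gamma-\theta^*=-D^{-1}(g-D\delta^\cS).
\]
With $T=T_{\cS\cup\cS'\cup\cS^*}$, \eqref{key} and Lemma~\ref{l2} give
\[
R:=\|(\gamma-\theta^*)_T\|\le C\{\eta\,e(\cS)+\nu\}.
\]

We have $cI\preceq H_j\preceq CI$ for every $j$, by Lemma~\ref{l1}(b) applied to
$T_{\cS\cup\cS^*\cup\{j\}}$. (If $K$ has unbounded variation, use Lemma~\ref{l3}
instead; Lemma~\ref{l2} verifies its hypothesis.) Also $g_{[j]}=0$ for
$j\in\cS$, and $\theta^\cS_{[j]}=0$ for $j\notin\cS$. In either case,
\[
c\|\gamma_{[j]}\|\le\Delta_j\le C\|\gamma_{[j]}\|.
\]
Since $s\ge s^*$, the set $\cS'\setminus\cS^*$ has at least as many groups as
$\cS^*\setminus\cS'$. Every score in the former is at least every score in the
latter, and $\theta^*$ vanishes on the former. Hence
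$\|\gamma_{[\cS^*\setminus\cS']}\|\le C\|\gamma_{[\cS'\setminus\cS^*]}\|\le CR$,
and
\[
e(\cS')\le R+\|\gamma_{[\cS^*\setminus\cS']}\|\le C\{\eta\,e(\cS)+\nu\}
\le\tfrac14e(\cS)+\tfrac12\vartheta_{\min}.
\]
As $e(\cS')$ is zero or at least $\vartheta_{\min}$, it follows that
$e(\cS')\le e(\cS)/2$.

On $\cE_G$ this applies to every iterate, by induction. So $e(\cS^k)=0$ if
$\cS^{k+1}=\cS^k$ or if $2^{-k}\rho_G<\vartheta_{\min}$. For $s=s^*$, the
iterates are therefore eventually equal to $\cS^*$, and the run stops there.
\qed

\subsection*{S3\quad Proof of Theorem \ref{t2}}

By Theorem~\ref{t1}, it suffices to show that
$\mathrm{GBIC}(\cS)>\mathrm{GBIC}(\cS^*)$ for all $\cS\ne\cS^*$ with
$|\cS|\le s_{\max}$. All $o(\cdot)$ terms below are uniform in $\cS$, and
constants may depend on $B$.

Put $U=T_{\cS^*}$ and $V=W-\Sigma_{\cdot U}\Sigma_{UU}^{-1}W_U$. The vector $V$
vanishes on $U$. Each other coordinate $V_k$ is $u\tr W$ for a nonrandom $u$
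supported on $U\cup\{k\}$ with $\|u\|\le C$. So \eqref{W} gives
$\max_k|V_k|\le C(n^{-1}\log p)^{1/2}$ except with probability $C/p$. Next,
$\PP\{|\epsilon_i|\ge1/(4f_u)\}\ge1/2$, so Hoeffding's inequality gives
$\cL_n(\theta^*)\ge c$ except with probability $e^{-n/8}\le1/p$. We work on these
events, on those of Section~S2, and on $\{\En|\epsilon|\le B\}$.

The function $Q(\delta)=\cL_n(\theta^*+\delta)-\cL_n(\theta^*)$ is convex.
Integrating \eqref{key} with $b=0$ along the segment from $0$ to $\delta$ gives
\begin{equation}\label{Q}
c\|\delta\|^2-C\nu\|\delta\|\le Q(\delta)\le C\|\delta\|^2+C\nu\|\delta\|
\end{equation}
for $\delta$ as in \eqref{key}. Write $\delta^*=\delta^{\cS^*}$ and
$L=\cL_n(\theta^{\cS^*})$. Lemma~\ref{l2} gives $|Q(\delta^*)|\le C\nu^2$, so
$c\le L\le B+1$. We must show that the following quantity is positive:
\begin{equation}\label{diff}
\log\Big\{1+\frac{Q(\delta^\cS)-Q(\delta^*)}L\Big\}
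+(|\cS|^\diamond-d^*)\lambda_G .
\end{equation}

\emph{Case 1: $\cS$ misses $k\ge1$ active groups.} Put
$m=\min(\sqrt k\,\vartheta_{\min},a)$. Then $\|\delta^\cS\|\ge m$ and
$\nu=o(m)$. By \eqref{Q} at $m\delta^\cS/\|\delta^\cS\|$ and convexity,
$Q(\delta^\cS)\ge cm^2$. So the logarithm in \eqref{diff} is at least $cm^2$.
The second term is at least $-\min(kp_{\max},d^*)\lambda_G$, which is $o(m^2)$
by (C8) and (C8$'$).

\emph{Case 2: $\cS\supsetneq\cS^*$.} Put $T=T_\cS$,
$q=|\cS|^\diamond-d^*\ge p_{\min}$ and
\[
\xi^2=qn^{-1}\log p+t_T^2(h+t_T)+h^4 .
\]
If $q\ge d^*$ then $t_T^2\le3qn^{-1}\log p$, and otherwise $t_T\le2t_*$. So (C8)
and (C8$'$) give $\xi^2=o(q\lambda_G)$. Also $\xi\to0$.

By Lemma~\ref{l2}, both $\delta^*$ and $\delta^\cS$ have norm at most $C\nu_T$.
The remainder in Lemma~\ref{l1}(a) is therefore at most $C\xi$ at both points.
The first-order conditions $g_h(\delta^\cS)_T=0$ and $g_h(\delta^*)_U=0$ give
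\[
\|(W+\Sigma\delta^\cS)_T\|\le C\xi,\qquad
\|\delta^*_U+\Sigma_{UU}^{-1}W_U\|\le C\xi .
\]
The second bound implies $\|(W+\Sigma\delta^*)_T\|\le\|V_T\|+C\xi\le C\xi$,
because $V_T$ has at most $q$ nonzero entries. Subtracting and using \eqref{sig}
gives $\|\delta^\cS-\delta^*\|\le C\xi$. Lemma~\ref{l1}(a) with $b=0$ gives
$\|g_0(\delta^*)_T\|\le C\xi$. By convexity,
\[
Q(\delta^\cS)-Q(\delta^*)\ge g_0(\delta^*)\tr(\delta^\cS-\delta^*)\ge-C\xi^2 .
\]
So \eqref{diff} is at least $q\lambda_G-C\xi^2>0$. \qed

\subsection*{S4\quad Proof of Theorem \ref{t3}}

Consider the problem with the nonrandom set of coordinates $T_{\cS^*}$ and
groups of size one. Its size bound is $r_{\max}=d^*$, because $d^*\log p=o(n)$.
Lemmas~\ref{l1} and~\ref{l3} already cover the subsets of $T_{\cS^*}$ that
contain $0$. On these subsets, (C10) gives \eqref{sig} with $D$ the diagonal of
$\Sigma$, by the same argument as before, and (C9) gives
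$\nu_T=o(\beta_{\min})$. So Section~S2 applies to this problem, simultaneously
for all initial sets allowed by $\cE_V$. Conditions (C9) and (C9$'$) supply (C8)
and (C8$'$) for this problem, so under (C9$'$) Section~S3 applies too.

On $\{\hat\cS=\cS^*\}$ this problem is the actual second stage. The event
$\{\En|\epsilon|>B\}$ is already counted in $\delta_G$. Finally,
$\PP(\hat\cS=\cS^*,\ \cE_V^c)\le\delta_V$. \qed

\subsection*{S5\quad Kernels of unbounded variation}

If $K$ is merely bounded, a net does not control $H(\delta)$ at every $\delta$.
However, we need $H$ only at refits, and a refit is unlikely to fall in a set of
small volume. The argument is in the spirit of the finite-sample density formula
of Koenker and Bassett (1978).

\begin{lemma}\label{l3}
For any $K$ satisfying (C2), the following holds with probability at least
$1-C/p$. Let $T$ be admissible and contain the support of $\theta^*$, and let
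$0\in U\subseteq T$. Suppose that every minimizer $\theta$ of $\widetilde\cL_n$
among vectors supported on $U$ satisfies $\|\theta-\theta^*\|\le a_0$. Then
$cI\preceq H(\theta-\theta^*)_{TT}\preceq CI$ at each of them.
\end{lemma}

\begin{proof}
\emph{A change of variables.} Condition on the design. Let $d=|U|$, and let $Z$
be the $n\times d$ matrix with rows $z_{iU}\tr$. It has rank $d$ whenever the set
of minimizers is bounded. Below, $I$ ranges over the sets of $d$ rows, and $Z_I$
is the corresponding submatrix. We claim that for any Borel sets $B_I$,
\begin{multline}\label{cv}
\PP\{(\theta,y_{I^c})\in B_I\text{ for all }I\text{ and all minimizers }\theta\}\\
\le f_u^d\sum_I|\det Z_I|\int_{\mathbb R^U}\PP\{(\theta,y_{I^c})\in B_I\}\,d\theta .
\end{multline}
Suppose first that $K$ is smooth and positive. The minimizer $\theta(y)$ is then
unique and smooth, and $\theta(y+Zv)=\theta(y)+v$. Differentiating in $v$ and
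using the Cauchy--Binet formula gives
$1=\sum_I\det(\partial\theta/\partial y_I)\det Z_I$. If $\det Z_I\ne0$, the
first-order condition determines $y_I$ from $(\theta,y_{I^c})$, so
$y_I\mapsto\theta$ is injective. Integrate the identity over the event in
\eqref{cv}. In the $I$th term, take absolute values, bound the density of $y_I$
by $f_u^d$, and change variables from $y_I$ to $\theta$. This gives \eqref{cv}.

For general $K$, outer regularity lets us take the $B_I$ open. Convolve $K$ with
centered normal densities whose variances tend to zero. The losses converge
uniformly and the limit is coercive, so the new minimizers approach the compact
set of original minimizers. Fatou's lemma gives \eqref{cv}.

\emph{Application.} Fix $T$, $U$ and a point $u$ of the net of the unit sphere.
Put $\chi(\theta)=u\tr H(\theta-\theta^*)u$, and let $\chi_I$ be the same sum with
the terms in $I$ deleted. Inequality \eqref{one} did not use bounded variation.
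With the mean computed there, it gives
$\PP\{\chi(\theta)\notin[c,C]\}\le2p^{-N|T|}$ for each fixed $\theta$ with
$\|\theta-\theta^*\|\le a_0$.

By \eqref{mom}, $\EE\exp\{\sum_{i\in I}(z_i\tr u)^2/C\}\le(2n)^d$. By Markov's
inequality, $\max_I\sum_{i\in I}(z_i\tr u)^2\le C_N|T|\log p$ except with
probability $p^{-N|T|}$. For such designs,
$0\le\chi-\chi_I\le C_Nt_T^2/h=o(1)$. As in Lemma~\ref{l1}, we may also assume
$\|z_{iT}\|\le n$, so that $|\det Z_I|\le n^d$. Apply \eqref{cv} to
\[
B_I=\{\|\theta-\theta^*\|\le a_0,\ \chi_I(\theta)\notin[c/2,C]\}
\]
and average over these designs. The probability that the design is of this kind
and all minimizers lie in the ball with $\chi\notin[c/2,2C]$ is at most
$2(2f_un^2)^dp^{-N|T|}$. For large $N$, these exceptional probabilities sum over
$T,U,u$ to at most $C/p$. Bounds on a quadratic form pass from the net to the
sphere with a change of constants. This proves the conclusion whenever $H$ is
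the same at all minimizers.

\emph{Uniqueness.} Let $\mathcal F$ be the union of the nondegenerate closed
intervals on which $\psi_h$ is constant. Define $H'$ like $H$, with $K_h$ set to
zero on $\mathcal F$. This changes $K_h$ only on a null set, so the preceding
argument also applies to $H'$. On the segment between two minimizers
$\theta,\theta'$, every summand of the loss is affine. Hence the two residuals of
each observation are equal or both lie in $\mathcal F$. So $H'$ is the same at
all minimizers, and $(\theta-\theta')\tr H'(\theta-\theta')=0$. The first fact
gives $H'_{TT}\succeq cI$, and the second then gives $\theta=\theta'$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile
regression in high-dimensional sparse models. \emph{Ann. Statist.} 39, 82--130.
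\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration
Inequalities}. Oxford University Press.
\item Chen, J. and Maleki, A. (2026). Instance optimal sparse recovery from
nonlinear observations: a unified framework. arXiv:2609.02120.
\item Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile
regressions. \emph{J. Bus. Econom. Statist.} 39, 338--357.
\item Foucart, S. (2011). Hard thresholding pursuit: an algorithm for compressive
sensing. \emph{SIAM J. Numer. Anal.} 49, 2543--2563.
\item He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile
regression with large-scale inference. \emph{J. Econometrics} 232, 367--388.
\item He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions.
\emph{J. Multivariate Anal.} 73, 120--135.
\item Huang, J., Jiao, Y., Liu, Y. and Lu, X. (2018). A constructive approach to
$L_0$ penalized regression. \emph{J. Mach. Learn. Res.} 19(10), 1--37.
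\item Koenker, R. and Bassett, G. (1978). Regression quantiles.
\emph{Econometrica} 46, 33--50.
\item Lee, E. R., Noh, H. and Park, B. U. (2014). Model selection via Bayesian
information criterion for quantile regression models. \emph{J. Amer. Statist.
Assoc.} 109, 216--229.
\item Lv, J. and Wang, A. (2026). Sparse-group convoluted smoothed quantile
regression in high dimension. arXiv:2610.18232.
\item Parzen, E. (1962). On estimation of a probability density function and
mode. \emph{Ann. Math. Statist.} 33, 1065--1076.
\item Simon, N., Friedman, J., Hastie, T. and Tibshirani, R. (2013). A
sparse-group lasso. \emph{J. Comput. Graph. Statist.} 22, 231--245.
\item Tan, K. M., Wang, L. and Zhou, W.-X. (2022). High-dimensional quantile
regression: convolution smoothing and concave regularization. \emph{J. R. Stat.
Soc. B} 84, 205--233.
\item Welsh, A. H. (1989). On $M$-processes and $M$-estimation. \emph{Ann.
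Statist.} 17, 337--361.
\item Yang, C., Shi, J. and Zhu, Z. (2026). Decentralized sparse quantile
regression. arXiv:2611.04612.
\item Yuan, X.-T., Li, P. and Zhang, T. (2014). Gradient hard thresholding
pursuit for sparsity-constrained optimization. \emph{Proc. ICML};
arXiv:1311.5750.
\item Zhang, Y., Zhu, J., Zhu, J. and Wang, X. (2023). A splicing approach to
best subset of groups selection. \emph{INFORMS J. Comput.} 35, 104--119.
\end{list}

\end{document}
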